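# A predictor–corrector algorithm for linear programming whose iteration bound decreases as the ∞-norm neighborhood is enlarged

Claude

*Autonomous unpublished manuscript*

**Abstract**

Y.B. Zhao proved an $O(nL)$ iteration bound for a predictor–corrector algorithm in the least-value ∞-norm neighborhood of radius $\bar\tau\le 1/2$, where $L$ is the logarithm of the required gap reduction. For every $\bar\tau\in(0,1)$ we give a quadratically convergent algorithm whose steps are segments in this neighborhood. It starts from any feasible point of proximity less than $\bar\tau$. After at most $\lceil2\sqrt n\rceil$ centering iterations, it needs at most $4+\max\{1,\sqrt{n(1-\bar\tau)/(2\bar\tau)}\}L$ iterations. With $\kappa=(1+\bar\tau)/(1-\bar\tau)$, an iteration uses one factorization and, up to a logarithmic factor, $O(\kappa^2)$ back-solves. For central starting points, $3\le\kappa\le n/1600$ and $4\le L\le\sqrt{n\kappa}$, the bound is optimal up to an absolute constant among methods that move along segments in the neighborhood.

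The algorithm also adapts to the instance. Fix $\gamma>0$ and a 2-norm neighborhood of radius less than one. For a central start and a suitable $\bar\tau$ independent of $n$, the iteration count exceeds that of any method moving along segments in the 2-norm neighborhood by at most a factor logarithmic in $nL$. On some problems the algorithm uses $O(\log^2n)$ back-solves, while every such method needs $\Omega(n^{1/2-\gamma})$ steps. We also prove that Zhao's own algorithm converges for $\bar\tau\in(1/2,1)$.

*Keywords:* Linear programming; Interior-point algorithms; Iteration complexity; Neighborhoods; Lower bounds

## 1. Introduction

We study the linear program

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. Let $\mathcal F^\circ$ be the set of pairs $z=(x,s)>0$ with $Ax=b$ and $A^Ty+s=c$ for some $y$. We assume that $\mathcal F^\circ\ne\emptyset$. Then for every $u>0$ there is a unique $z[u]\in\mathcal F^\circ$ with $xs=u^2$. The central path $z(\mu)=(x(\mu),s(\mu))=z[\sqrt\mu\,e]$ is smooth, and it converges to a strictly complementary solution as $\mu\to0$ [16].

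Zhao [20] enlarged the usual neighborhoods of this path by minimizing the proximity measure over $\mu$:

$$\mathcal N_p^*(\tau)=\Big\{z\in\mathcal F^\circ:\ \min_{\mu>0}\Big\|\frac{xs}{\mu}-e\Big\|_p\le\tau\Big\},\qquad p=2,\infty .$$

For $p=\infty$ the minimizer is $(\max(xs)+\min(xs))/2$ [20, Lemma 3.1]. Hence

$$\mathcal N^*_\infty(\bar\tau)=\{z\in\mathcal F^\circ:\ \max(xs)\le\kappa\min(xs)\},\qquad \kappa:=\frac{1+\bar\tau}{1-\bar\tau}.$$

Theorem 3.1 of [20] gives an $O(n\log((x^0)^Ts^0/\varepsilon))$ bound for an algorithm of Mizuno–Todd–Ye type [12] in this set, provided $\bar\tau\le1/2$. Convergence for larger $\bar\tau$ is left open there.

We briefly review related bounds, writing $L$ for the logarithmic factor. Gonzaga [6] obtained $O(nL)$ in ∞-norm neighborhoods. Peng et al. [13] obtained $O(\sqrt nL\log n)$ with a self-regular proximity function. The bound $O(\sqrt nL)$ was reached in wide neighborhoods by Ai and Zhang [1], and by Potra [15] with one factorization and $O(\log n)$ back-solves per step. Lee and Sidford [10] replace $n$ by $m$, up to logarithms, by following a different path. None of these bounds shows a gain from increasing the radius.

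Recently Jiang et al. [8] reduced $\mu$ by a constant factor per iteration. They form an $n\times n$ projection matrix and solve a fixed-point equation by a randomized coordinate method. The segments between their iterates are not required to stay in an ∞-norm neighborhood.

Bounds that depend on the instance go back to the curvature integral of Sonnevend et al. [17]. Allamigeon et al. [2] divide the path into *polarized* pieces and traverse each in $O(n^{1.5}\log n)$ iterations. Dadush et al. [3] show that a trust-region method is within a constant factor of the best polygon in the 2-norm neighborhood.

Our purpose is to show that enlarging $\mathcal N_\infty^*(\bar\tau)$ lowers the iteration complexity, in two senses.

* **In the worst case.** After centering, $O((1+\sqrt{n(1-\bar\tau)/\bar\tau})L)$ iterations suffice for $L\ge1$, with an absolute constant (Theorem 2.1). This is $o(\sqrt nL)$ as $n\to\infty$ and $\bar\tau\to1$. It is optimal in the range stated in the abstract (Theorem 4.1).
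* **On each instance.** After centering, each piece of the path that is polarized in the two-sided sense of Section 2 costs only logarithmically many iterations. For a sufficiently large constant radius, the algorithm is therefore within a logarithmic factor of the best polygon in a 2-norm neighborhood. On some problems it beats that polygon by a factor close to $\sqrt n$, even when every back-solve is counted (Theorems 3.1 and 3.2).

The algorithm differs from that of [20]. Its iterates stay near the path, and the width of the neighborhood is used by the segments joining them. As in [5,15], one factorization serves several back-solves. Their number is $O(\log n)$ for fixed radii but grows with $\kappa$, and we claim no improvement in worst-case arithmetic complexity.

Section 2 presents and analyzes the algorithm. Section 3 compares it with algorithms based on 2-norm neighborhoods. Section 4 proves the lower bound, and Section 5 answers the convergence question of [20].

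Throughout, $e$ is the all-ones vector, and products, quotients and functions of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean, and arithmetic is exact. For $z\in\mathcal F^\circ$ we put

$$\mu_{\rm gap}(z)=\frac{x^Ts}{n},\qquad v(z)=\sqrt{xs},\qquad g(z)=\tfrac12\log\frac xs,\qquad \operatorname{cond}(z)=\frac{\max(xs)}{\min(xs)} .$$

Thus $x=v\exp(g)$ and $s=v\exp(-g)$. A *factorization* is that of a matrix $AD^2A^T$ with $D$ positive diagonal. A *back-solve* is one solve with the factored matrix, together with one product with each of $A$ and $A^T$.

## 2. An algorithm based on ∞-norm neighborhoods of arbitrary radius

Fix $0\le\tau<\bar\tau<1$ and set

$$\eta=\frac{\bar\tau-\tau}{24},\qquad \rho=\frac13\log\kappa,\qquad R=7\kappa,\qquad h=\min\Big\{1,\sqrt{\frac{\kappa-1}{n}}\Big\}.$$

The derivative of $\log\frac{1+t}{1-t}$ is at least $2$, and $\kappa-1=2\bar\tau/(1-\bar\tau)$. These facts give

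$$12\eta\le\rho,\qquad \exp(12\eta)\le1+\bar\tau=\frac{2\kappa}{1+\kappa},\qquad \exp(12\eta)\frac{1+\tau}{1-\tau}\le\kappa,\qquad h\ge\frac{24\eta}{\sqrt n}. \tag{1}$$

We call $z$ an *$\eta$-center for $u>0$* if $z\in\mathcal F^\circ$ and $\|v(z)-u\|\le\eta\min(u)$.

The predictor will supply an estimate $\hat g$ of $g(z[u])$, from which the corrector tries to compute an $\eta$-center for $u$. Let $D=\operatorname{diag}(\exp\hat g)$, let $P$ be the orthogonal projection onto the null space of $AD$, and let $H=2P-I$. The matrix $H$ is orthogonal, and a product with it costs one back-solve. Write a pair $(x,s)$ as

$$x=D(q+p),\qquad s=D^{-1}(q-p),$$

and let $(p^c,q^c)$ represent the current iterate. The pair satisfies the primal and dual equations if and only if

$$p=F(q):=p^c+H(q-q^c).$$

Indeed, this says that the change in $q+p$ lies in the range of $P$ and the change in $q-p$ lies in the range of $I-P$.

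**Procedure Correct$(\hat g,u)$.** Let $\Pi$ be the projection onto the box $\{p:|p|\le Ru/2\}$. Starting from $p=0$, repeat

$$p:=\Pi F\big(\sqrt{p^2+u^2}\big)$$

exactly $N=\big\lceil R^2\log\big(2R^2\|u\|/(\eta\min(u))\big)\big\rceil$ times. Put $q=\sqrt{p^2+u^2}$ and return $x=D(q+F(q))$, $s=D^{-1}(q-F(q))$.

Without $\Pi$, this is the Peaceman–Rachford iteration [11]. In a slightly different scaling it is the fixed-point iteration of [8, Section 2.2.1]. The projection makes the rate depend only on an ∞-norm error. It plays the role of the quadratic extension of the barrier in [9]. Logarithmic variables such as $g$ are used in [14], and Step 0 below is a form of target following [7].

**Algorithm 2.1.** Given $z^0\in\mathcal N^*_\infty(\tau)$ and $\varepsilon\ge0$, set $z:=z^0$ and $v^0:=v(z^0)$.

*Step 0 (Centering).* If $z^0$ is given as an $\eta$-center for some $\sqrt{\mu_0}\,e$, no centering is needed. Otherwise put $\mu_0=\min(x^0s^0)$ and $K_0=\lceil2\sqrt n\rceil$, and for $j=1,\dots,K_0$ set

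$$z:=\operatorname{Correct}(g(z),u^j),\qquad u^j=v^0-(j/K_0)^2(v^0-\sqrt{\mu_0}\,e).$$

In both cases set $\mu:=\mu_0$, $\theta:=h$ and $\sigma:=0\in R^n$.

*Step 1 (Predictor).* If $\mu_{\rm gap}(z)\le\varepsilon$, stop. Otherwise put $\mu^+=\mu\exp(-2\theta)$ and $\hat g=g(z)+\theta\sigma$.

*Step 2 (Corrector).* Compute $z^+=\operatorname{Correct}(\hat g,\sqrt{\mu^+}e)$. Accept the step if $z^+$ is an $\eta$-center for $\sqrt{\mu^+}e$ and the segment $[z,z^+]$ lies in $\mathcal N_\infty^*(\bar\tau)$.

* If it is accepted, let $\sigma$ be the projection of $(g(z^+)-g(z))/\theta$ onto $[-1,1]^n$, and set $(z,\mu,\theta):=(z^+,\mu^+,2\theta)$.
* If it is rejected, set $\theta:=\theta/2$.

Return to Step 1.

Every call of Correct counts as an iteration, whether or not the step is accepted. The segment test compares the upper and lower envelopes of $n$ parabolas, which takes $O(n\log n)$ operations.

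The analysis begins with a standard consequence of primal–dual orthogonality.

**Lemma 2.1.** *Let $z,z'\in\mathcal F^\circ$, $v=v(z)$, $v'=v(z')$ and $\ell=g(z')-g(z)$. Then*

$$\sum_{i=1}^n4v_iv_i'\sinh^2(\ell_i/2)=\|v-v'\|^2. \tag{2}$$

*At the point $(1-\lambda)z+\lambda z'$, the $i$th complementarity product is*

$$\big((1-\lambda)v_i+\lambda v_i'\big)^2+4\lambda(1-\lambda)v_iv_i'\sinh^2(\ell_i/2). \tag{3}$$

*If $z$ and $z'$ are on the central path, then every point of $[z,z']$ satisfies*

$$\operatorname{cond}\le\frac{\cosh^2(\max|\ell|/2)}{\cosh^2(\min|\ell|/2)}\le\exp(\max|\ell|-\min|\ell|). \tag{4}$$

**Proof.** We have

$$x_is_i'+x_i's_i=2v_iv_i'\cosh\ell_i=2v_iv_i'+4v_iv_i'\sinh^2(\ell_i/2).$$

This gives (3). Together with $(x-x')^T(s-s')=0$, it gives (2).

For central points, (3) is proportional to $1+\omega\sinh^2(\ell_i/2)$, where $\omega\in[0,1]$ does not depend on $i$. The ratio of the largest to the smallest of these numbers is greatest at $\omega=1$. The second inequality in (4) follows from $(\log\cosh)'\le1$. □

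**Lemma 2.2.** *If $z$ is an $\eta$-center for $u$, then $\log x$, $\log s$ and $g(z)$ differ from their values at $z[u]$ by at most $3\eta$ in each component. If also $z'$ is an $\eta$-center for $u'$, then for $\lambda\in[0,1]$,*

$$\operatorname{cond}\big((1-\lambda)z+\lambda z'\big)\le\exp(12\eta)\operatorname{cond}\big((1-\lambda)z[u]+\lambda z[u']\big).$$

**Proof.** Applying (2) to $z$ and $z[u]$ gives $\ell_i^2\le4\sinh^2(\ell_i/2)\le\eta^2/(1-\eta)$. Since $\eta\le1/24$, both $|\ell_i|$ and $|\log(v_i/u_i)|$ are at most $3\eta/2$. This proves the first claim.

Componentwise multiplicative bounds pass to convex combinations. Corresponding products on the two segments therefore differ by a factor of at most $\exp(6\eta)$. □

**Lemma 2.3.** *If $\|\hat g-g(z[u])\|_\infty\le\log R$, then Correct$(\hat g,u)$ returns an $\eta$-center for $u$.*

**Proof.** Let $\ell=g(z[u])-\hat g$. The point $z[u]$ is represented by $p^*=u\sinh\ell$ and $q^*=u\cosh\ell$. Hence $p^*$ lies in the box and is a fixed point of the iteration.

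On the box, the map $p\mapsto\sqrt{p^2+u^2}$ has Lipschitz constant at most $(1+4/R^2)^{-1/2}\le\exp(-1/R^2)$. The map $F$ is an isometry and $\Pi$ is nonexpansive. After $N$ repetitions,

$$\|q-q^*\|\le\|p-p^*\|\le\frac R2\|u\|\exp(-N/R^2)\le\frac{\eta\min(u)}{4R}.$$

Put $X=q+F(q)$, $S=q-F(q)$, $X^*=u\exp\ell$ and $S^*=u\exp(-\ell)$. Then

$$\|X-X^*\|,\ \|S-S^*\|\le\frac{\eta\min(u)}{2R},\qquad X^*,S^*\ge\frac uR.$$

So $X,S>0$, and the returned point belongs to $\mathcal F^\circ$. The ratio $v_i/u_i$ is the geometric mean of $X_i/X_i^*$ and $S_i/S_i^*$, so it lies between them. Therefore

$$|v_i-u_i|\le R\big(|X_i-X_i^*|+|S_i-S_i^*|\big),$$

and $\|v-u\|\le\eta\min(u)$. □

**Lemma 2.4.** *Step 0 ends at an $\eta$-center for $\sqrt{\mu_0}\,e$, and the polygon through its iterates lies in $\mathcal N_\infty^*(\bar\tau)$.*

**Proof.** Suppose that centering is performed. Put $u^0=v^0$, $f=\min(v^0)$, $M=\max(v^0)$ and $\Delta=M-f$. Since $K_0^2\ge4n$,

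$$\|u^j-u^{j-1}\|^2\le n\Delta^2\frac{4j^2}{K_0^4}\le\Delta^2\frac{j^2}{K_0^2}. \tag{5}$$

Let $\ell=g(z[u^j])-g(z[u^{j-1}])$. By (2) and (5), $4\sinh^2(\ell_i/2)\le\Delta^2/f^2\le\kappa$. Hence $\exp|\ell_i|\le\kappa+2\le3\kappa$. Since $z^0=z[u^0]$ and $\log(3\kappa)+3\eta\le\log R$, Lemmas 2.2 and 2.3 show by induction that the $j$th iterate is an $\eta$-center for $u^j$.

Now consider the point $(1-\lambda)z[u^{j-1}]+\lambda z[u^j]$, and put

$$\omega=\frac{(1-\lambda)(j-1)^2+\lambda j^2}{K_0^2}\in\Big[\frac{\lambda j^2}{K_0^2},1\Big].$$

By (2), (3) and (5), its products lie between $f^2$ and $(M-\omega\Delta)^2+\omega\Delta^2\le M^2$. Thus its value of cond is at most $(1+\tau)/(1-\tau)$. Lemma 2.2 and (1) complete the proof. □

The instance-dependent bound uses a two-sided version of the polarization of [2]. We call an interval of values of $\mu$ *polarized* if, for each $i$, at least one of $x_i(\mu)$ and $s_i(\mu)$ varies on it by a factor of at most $\kappa^{1/3}$. Let $T(\varepsilon,\mu_0)$ be the least number of polarized intervals into which $[\varepsilon,\mu_0]$ can be divided.

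In the proofs we use the parameter $t=-\frac12\log\mu$ and write $\bar g(t)=g(z(\mu))$. A step of length $\theta$ increases $t$ by $\theta$. On the path, $\log x_i=\bar g_i-t$ and $\log s_i=-\bar g_i-t$. So for each polarized interval there is a vector $\varsigma\in\{-1,1\}^n$ such that

$$\|\bar g(t'')-\bar g(t')-(t''-t')\varsigma\|_\infty\le\rho\quad\text{for all }t',t''\text{ in the interval}. \tag{6}$$

**Lemma 2.5.** *A trial step from $t$ to $t+\theta$ is accepted in each of the following cases.*

(a) *$\theta=h$.*

(b) *The last accepted step had length $\theta'$, and $[t-\theta',t+\theta]$ is contained in a polarized interval.*

**Proof.** The current iterate is always an $\eta$-center for $\sqrt\mu\,e$. Let $\ell=\bar g(t+\theta)-\bar g(t)$.

(a) By (2) and $h\le1$,

$$\sum_i\sinh^2(\ell_i/2)=n\sinh^2(h/2)\le\frac{nh^2}2\le\frac{\kappa-1}2.$$

Hence $\cosh^2(\ell_i/2)\le(1+\kappa)/2$, and so $\exp|\ell_i|\le2\kappa$. It follows that

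$$\|\hat g-\bar g(t+h)\|_\infty\le3\eta+h+\log(2\kappa)\le\log R.$$

By Lemma 2.3, $z^+$ is an $\eta$-center. By (4), Lemma 2.2 and (1), cond is at most $\exp(12\eta)(1+\kappa)/2\le\kappa$ on $[z,z^+]$.

(b) Projection onto $[-1,1]$ does not increase the distance from $\pm1$. Thus (6) and Lemma 2.2 give $\|\sigma-\varsigma\|_\infty\le(\rho+6\eta)/\theta'$. The step rule ensures $\theta\le2\theta'$. Therefore

$$\|\hat g-\bar g(t+\theta)\|_\infty\le3\eta+2(\rho+6\eta)+\rho=\log\kappa+15\eta\le\log R,$$

and $z^+$ is an $\eta$-center. By (6), every $|\ell_i|$ is within $\rho$ of $\theta$. By (4), Lemma 2.2 and (1), cond is at most $\exp(2\rho+12\eta)\le\kappa$ on $[z,z^+]$. □

We can now prove the main result.

**Theorem 2.1.** *Let $0\le\tau<\bar\tau<1$, $z^0\in\mathcal N_\infty^*(\tau)$ and $0<\varepsilon<\mu_0$. Put $L=\log(\mu_0/\varepsilon)$ and $T=T(\varepsilon,\mu_0)$. Algorithm 2.1 has the following properties.*

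(i) *The polygon through the iterates lies in $\mathcal N^*_\infty(\bar\tau)$. Each iteration uses one factorization and $O\big(\kappa^2\log\frac{n\kappa}{\bar\tau-\tau}\big)$ back-solves. Step 0 takes at most $\lceil2\sqrt n\rceil$ iterations.*

(ii) *Each step accepted in Step 2 has $\theta\ge h$ and satisfies $\mu_{\rm gap}(z^+)\le\exp(-\theta)\mu_{\rm gap}(z)$. The number of iterations after Step 0 is at most*

$$4+\max\Big\{1,\sqrt{\frac{n(1-\bar\tau)}{2\bar\tau}}\Big\}L.$$

(iii) *The number of iterations after Step 0 is also at most*

$$2+6T+4T\log_2\Big(1+\frac{L}{2hT}\Big).$$

**Proof.** Part (i) follows from Lemma 2.4, the acceptance test, and the bound $\|u\|/\min(u)\le\sqrt{n\kappa}$, which holds for every target used.

We turn to (ii). By Lemma 2.5(a), $\theta$ never falls below its initial value $h$. Hence there are at most as many rejections as acceptances.

An $\eta$-center for $\sqrt\mu\,e$ satisfies

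$$\big|\sqrt{\mu_{\rm gap}/\mu}-1\big|\le\eta/\sqrt n\le h/24. \tag{7}$$

So an accepted step multiplies $\mu_{\rm gap}$ by at most $\exp(-2\theta+h/4)\le\exp(-\theta)$. Also by (7), an accepted step that starts with $\mu\le\varepsilon$ ends with $\mu_{\rm gap}\le\varepsilon$, so there is at most one such step. At most $\lceil L/(2h)\rceil$ accepted steps start with $\mu>\varepsilon$. The number of iterations is therefore at most $4+L/h$.

For (iii), divide the range of $t$, which has length $L/2$, into $T$ polarized intervals. Let $[t_-,t_+]$ be one of them and let $\Lambda$ be its length. Consider the accepted steps that start in $[t_-,t_+)$, and discard the first and the last. Each remaining step, as well as its predecessor, lies in $[t_-,t_+)$. Such a step, from $t$ to $t+\theta$, is of one of two kinds.

*First kind: it is twice as long as its predecessor.*

*Second kind: the trial of length $2\theta$ from $t$ was rejected.* Lemma 2.5(b) then gives $2\theta>t_+-t$. The step thus at least halves the distance to $t_+$, and it leaves a distance smaller than $\theta$.

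A retained step that follows one of the second kind is shorter than its predecessor, so it is again of the second kind. Hence the steps of the first kind are consecutive, and there are at most $\log_2(1+\Lambda/h)$ of them. Each step of the second kind starts at distance at least $h$ from $t_+$, so there are at most $1+\log_2(1+\Lambda/h)$ of these.

Altogether, at most $3+2\log_2(1+\Lambda/h)$ accepted steps start in the interval. We sum over the intervals, use the concavity of the logarithm, and add the possible final step. Doubling the result to account for rejections gives (iii). □

In particular, take a fixed $\bar\tau$ and the starting points of [20], for which $\tau=\bar\tau-(1-\bar\tau)/n$. Theorem 2.1 then gives $O(\sqrt n\log((x^0)^Ts^0/\varepsilon))$ iterations in total, with $O(\log n)$ back-solves each. The local convergence result of [20] is also retained.

**Theorem 2.2.** *If Algorithm 2.1 is run with $\varepsilon=0$, all but finitely many steps are accepted and $\mu_{\rm gap}^{k+1}=O((\mu_{\rm gap}^k)^2)$. Every accumulation point of the iterates is a strictly complementary solution.*

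**Proof.** By Lemma 2.5(a), $t\to\infty$. For each $i$, one of $x_i(\mu)$ and $s_i(\mu)$ has a positive limit as $\mu\to0$. Hence some half-line $[t_*,\infty)$ is polarized. Once an accepted step has started there, Lemma 2.5(b) shows that all later steps are accepted.

From then on $t_{k+1}=t_k+\theta_k$ and $\theta_{k+1}=2\theta_k$. Thus $t_k-\theta_k$ is a constant $a$, and $\mu_{k+1}=\exp(2a)\mu_k^2$. The rate now follows from (7). The last assertion follows from Lemma 2.2 and the convergence of the central path. □

## 3. Comparison with algorithms based on 2-norm neighborhoods

We first relate $T$ to curvature. Put $w=\mu\dot x/x$, where the dot denotes $d/d\mu$ along the path. Then $\mu\dot x\dot s=w(e-w)$ and $|w_i|\le1+|w_i(1-w_i)|^{1/2}$. An interval on which $\int\|w\|_\infty\,d\mu/\mu\le\rho$ is polarized. Therefore, for every $\bar\tau$,

$$T(\varepsilon,\mu_0)\le1+\frac1\rho\Big(L+\int_\varepsilon^{\mu_0}\|\mu\dot x\dot s\|_\infty^{1/2}\,\frac{d\mu}{\mu}\Big).$$

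This is the integral of [17] with the 2-norm replaced by the ∞-norm.

For a direct comparison with other algorithms, let $C\ge1$ and define

$$\mathcal U(C)=\{z\in\mathcal F^\circ:\ C^{-1}z(\mu)\le z\le Cz(\mu)\ \text{ for }\mu=\mu_{\rm gap}(z)\}.$$

**Lemma 3.1.** *For $\beta\in(0,1)$, we have $\mathcal N_2^*(\beta)\subseteq\mathcal U(C)$ with $C=\sqrt{\frac{1+\beta}{1-\beta}}\,\exp\big(\frac{\beta}{2(1-\beta)}\big)$.*

**Proof.** Suppose $\|xs-\mu_*e\|\le\beta\mu_*$, and let $\mu=\mu_{\rm gap}(z)$. All the products $x_is_i$, and their mean $\mu$, lie in $[(1-\beta)\mu_*,(1+\beta)\mu_*]$. Also $\|xs-\mu e\|\le\|xs-\mu_*e\|$. Hence

$$\|v-\sqrt\mu\,e\|^2\le\frac{\beta^2\mu_*}{4(1-\beta)}.$$

Applying (2) to $z$ and $z(\mu)$ gives $|\ell_i|\le\beta/(2(1-\beta))$. The claim follows from $x=v\exp(g)$ and $s=v\exp(-g)$. □

The next two theorems therefore apply to every algorithm that moves along segments in $\mathcal N_2^*(\beta)$, however it computes its directions.

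**Theorem 3.1.** *Let $\kappa\ge64C^{18}$ and $0<\varepsilon<\mu_0$. Suppose that a polygon with $K$ edges in $\mathcal U(C)$ joins a point with $\mu_{\rm gap}\ge\mu_0$ to a point with $\mu_{\rm gap}\le\varepsilon$. Then $T(\varepsilon,\mu_0)\le K$, and Algorithm 2.1 takes $O(K\log(2+\sqrt nL))$ iterations after Step 0.*

**Proof.** Let $[z,z']$ be an edge whose endpoints have gaps $\mu\ge\mu'$. The gap is affine along the edge, and every product is within a factor $C^2$ of $\mu_{\rm gap}$. Fix $i$. By symmetry we may assume that $a:=x_i'/x_i\ge s_i'/s_i$.

At the midpoint, the $i$th product is at least $a\mu/(4C^2)$ and at most $C^2\mu$. So $a\le4C^4$.

If $a<1$, consider the point $az+(1-a)z'$. Its $i$th product is at most $4a^2C^2\mu$ and at least $a\mu/C^2$. So $a\ge1/(4C^4)$.

Thus $x_i$ varies by a factor of at most $4C^4$ along the edge. The $i$th primal component of the central path then varies by a factor of at most $4C^6\le\kappa^{1/3}$ on $[\mu',\mu]$. Hence this interval is polarized. The $K$ intervals so obtained cover $[\varepsilon,\mu_0]$, which gives $T\le K$. Now apply Theorem 2.1(iii) with $1/h\le\sqrt n$. □

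In the other direction the difference can be almost $\sqrt n$. This is nearly the largest possible for a constant gap reduction, which short steps achieve in $O(\sqrt n)$ iterations. The construction combines the replication of constraints, as in [4], with iterated tent maps, as in [18].

**Theorem 3.2.** *Let $C\ge1$ and let $r\ge2$ be an integer. For every fixed $\bar\tau<1$ above a threshold depending only on $C$ and $r$, there are linear programs with arbitrarily large $n$ for which the following hold.*

(i) *Started at $z(4)$ with $\tau=0$ and $\varepsilon=1$, Algorithm 2.1 uses $O(\log n)$ iterations and $O(\log^2n)$ back-solves.*

(ii) *If a continuous curve in $\mathcal U(C)$ leads from $\mu_{\rm gap}\ge4$ to $\mu_{\rm gap}\le1$ and consists of $K$ polynomial arcs of degree at most $d$, then $Kd=\Omega(n^{1/2-1/(2r)})$.*

*The implied constants depend only on $C$, $r$ and $\bar\tau$.*

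**Proof.** *The problem.* Choose an even integer $B>\max\{2C,6\cdot2^r\}$. For $l\ge2$ put $k=rl+1$. Take disjoint groups of indices, numbered $0,\dots,k$, of sizes

$$n_j=4^{k-j}\quad(1\le j\le k),\qquad n_0=(3B/2)^2n_1.$$

Let $n=2\sum_jn_j=\Theta(4^{rl})$. Let $Q$ be the orthogonal matrix of order $n/2$ that maps the normalized indicator vector of each group to that of the next, cyclically, and fixes the orthogonal complement of these vectors. Let the vector $w$ equal $0$ on group $0$, $-9B/4$ on group $1$, and $-B-1$ on the other groups.

The variables are $x=(\xi,\zeta)\ge0$, the cost vector is $c=(-w,w)$, and the constraints are

$$\frac{\xi-\zeta}2=Q\,\frac{\xi+\zeta}2+w. \tag{8}$$

The null space of (8) is $W=\{(q+Qq,\,q-Qq):q\in R^{n/2}\}$, which has dimension $n/2$. Since $Q$ is orthogonal, interchanging the two halves of a vector maps $W$ onto $W^\perp$. The vector $(w,-w)$ solves (8). So the dual slacks $c+W^\perp$ are exactly the solutions of (8) with their halves interchanged. Consequently, a positive solution of (8) with $\xi\zeta=\nu^2e$ gives the central point $x(\nu^2)=(\xi,\zeta)$, $s(\nu^2)=(\zeta,\xi)$.

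*The central path.* Let $\nu\in[1,2]$. On group $j$ we try $\xi=q_j+p_j$ and $\zeta=q_j-p_j$, with scalars $p_j$ and $q_j=\sqrt{p_j^2+\nu^2}$. Then (8) becomes

$$p_0=\frac{q_k}{\sqrt{n_0}},\qquad p_1=\frac{3B}2\Big(q_0-\frac32\Big),\qquad p_{j+1}=f_\nu(p_j)\quad(1\le j<k), \tag{9}$$

where $f_\nu(p)=2\sqrt{p^2+\nu^2}-B-1$. The function $f_\nu$ maps $[-B,B]$ into itself.

Take any $p_0\in[0,1/8]$ and define $p_1,\dots,p_k$ by (9). Then $q_0\in[\nu,\nu+1/8]$, so $|p_j|\le B$ for all $j$. It follows that $0\le q_k/\sqrt{n_0}\le2^{1-k}\le1/8$. By the intermediate value theorem, (9) has a solution with these bounds. In particular $\mathcal F^\circ\neq\emptyset$. By uniqueness of the central point, the $p_j$ are continuous functions of $\nu$.

Every component of $x(\nu^2)$ lies in $[1/(2B+2),\,2B+2]$. Hence $[1,4]$ is polarized whenever $\kappa\ge(2B+2)^6$. Theorem 2.1 with $T=1$ proves (i).

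*Oscillations.* Call an interval of values of $\nu$ a *crossing* of $p_j$ if $p_j\le-B/2$ at one end and $p_j\ge B/2$ at the other. By (9), $[1,2]$ is a crossing of $p_1$.

Let $f(p)=2|p|-B$. This map is $2$-Lipschitz and $|f_\nu-f|\le3$. The $r$-fold iterates therefore satisfy

$$|f_\nu^r-f^r|\le3(2^r-1)\le B/2.$$

At the points $-B+2Bi/2^r$, $0\le i\le 2^r$, the function $f^r$ takes the values $B$ and $-B$ alternately. Exactly $2^{r-1}+1$ of these points lie in $[-B/2,B/2]$. Within a crossing of $p_j$, we can choose ordered parameters at which $p_j$ equals these points in turn. So each crossing of $p_j$ contains $2^{r-1}$ crossings of $p_{j+r}$ with disjoint interiors. Hence $p_k$ has $M=2^{(r-1)l}=\Omega(n^{1/2-1/(2r)})$ such crossings.

Let $\xi_*$ be the single $\xi$-variable of group $k$. Its central value is at least $B$ when $p_k\ge B/2$, and at most $4/B$ when $p_k\le-B/2$. Since $B>2C$, points of $\mathcal U(C)$ with the corresponding gaps have $\xi_*>2$ and $\xi_*<2$, respectively.

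Considering the first times at which the curve reaches these gaps, we see that $\xi_*-2$ changes sign at least $M$ times along it. This requires at least $M$ monotone pieces of $\xi_*$. Each polynomial arc supplies at most $d$ of them, so $Kd\ge M$. □

## 4. A lower bound for algorithms based on ∞-norm neighborhoods

Polynomial lower bounds for classes of interior-point algorithms appear in [4,19]. The following bound is explicit in the radius and places no restriction on the search directions.

**Theorem 4.1.** *Let $\kappa\le n/1600$ and $L\ge4$. There is a linear program with $n$ variables and a central point $z^0$ such that every polygon in $\mathcal N_\infty^*(\bar\tau)$ that starts at $z^0$ and reduces the gap by the factor $\exp(-L)$ has at least*

$$\min\Big\{\frac n8,\ \frac{L}{320}\sqrt{\frac n\kappa}\Big\}$$

*edges.*

**Proof.** Put

$$\omega=20\sqrt{\kappa/n}\le\tfrac12,\qquad J=\Big\lfloor\min\Big\{\frac n4,\frac L{8\omega}\Big\}\Big\rfloor,\qquad n_0=n-2J\ge\frac n2,\qquad c_j=(1-\omega)^j.$$

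Consider the problem

$$\min\Big\{\sum_{j=1}^Jc_ja_j:\ \sum_{i=1}^{n_0}\xi_i-\sum_{j=1}^Ja_j=\frac{c_J}\omega,\quad a_j+\bar a_j=c_j\ (1\le j\le J),\quad \xi,a,\bar a\ge0\Big\}.$$

Its constraint matrix has full row rank, and $\mathcal F^\circ\ne\emptyset$. All the $\xi_i$ have the same dual slack $\pi$. The slacks $s_j$ and $\bar s_j$ of $a_j$ and $\bar a_j$ satisfy $s_j-\bar s_j=c_j-\pi$.

*A bound on the products.* Take a point of $\mathcal N_\infty^*(\bar\tau)$ with $\pi\ge c_J$. Let $M$ be its largest product and let $Y=\sum_i\xi_i$. Then

$$M\le\frac{\kappa\pi Y}{n_0}\le\frac{\omega^2\pi Y}{200}.$$

If $c_j\le2\pi$, we use $a_j\le c_j$. If $c_j>2\pi$, then $s_j>c_j/2$ and so $a_j\le2M/c_j$. Summing the two geometric series gives

$$Y\le\frac{c_J}\omega+\frac{2\pi}\omega+\frac M{\pi\omega}\le\frac{3\pi^2+M}{\pi\omega}. \tag{10}$$

Hence $M\le\omega(3\pi^2+M)/200$, which implies

$$M\le\omega\pi^2/60. \tag{11}$$

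*Edges are short.* We claim that along one edge $\pi$ takes at most two of the values $c_0,\dots,c_J$. Otherwise the edge contains points $z$ and $z'$ with $\pi=c_{j-1}$ and $\pi'=c_{j+1}$, for some $1\le j<J$.

At $z$ we have $\bar s_j\ge\omega c_{j-1}$. By (11), $\bar a_j\le c_{j-1}/60$, and so $a_j\ge c_j/2$. At $z'$ we have $s_j\ge\omega c_j$. At the midpoint of $z$ and $z'$, therefore,

$$a_js_j\ge\frac{\omega c_j^2}8\ge\frac{\omega c_{j-1}^2}{32}.$$

This contradicts (11), because the midpoint has $c_J\le\pi\le c_{j-1}$.

*Counting edges.* On the central path $\pi=n_0\mu/Y$, and $Y$ stays between two positive constants. So there is a central point $z^0$ with $\pi=1=c_0$. By (10) and (11), $(x^0)^Ts^0=(n/n_0)Y\le7/\omega$.

At the end of the polygon,

$$\frac{\pi c_J}{\omega}\le\pi Y\le x^Ts\le\frac{7\exp(-L)}\omega.$$

Since $c_J^2\ge\exp(-4\omega J)\ge\exp(-L/2)\ge7\exp(-L)$, we have $\pi\le c_J$ there. Thus $\pi$ takes all the values $c_0,\dots,c_J$ along the polygon. There are at least $(J+1)/2$ edges, which gives the stated bound. □

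Suppose that $3\le\kappa\le n/1600$ and $4\le L\le\sqrt{n\kappa}$. Theorems 2.1 and 4.1 show that the worst-case number of segments needed from a central point is

$$\Theta\big(\sqrt{n(1-\bar\tau)}\,L\big),$$

with absolute constants.

## 5. The original algorithm with radius larger than 1/2

We finally consider Algorithm 3.1 of [20] with $\bar\tau\in(1/2,1)$. It starts in $\mathcal N_\infty^*(\tau)$, where $\tau=\bar\tau-(1-\bar\tau)/n$. Both of its directions solve a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r.$$

Such a solution satisfies $\|\Delta x\Delta s\|_\infty\le\frac14\|r/\sqrt{xs}\|^2$ ([12]; see [20, Lemma 2.1]).

The predictor uses $r=-xs$ and takes the longest step $\theta_*\le 1$ along which the point stays in $\mathcal N_\infty^*(\bar\tau)$. Either it reaches an optimal solution, or it ends at a point $\bar z$ with $\operatorname{cond}(\bar z)=\kappa$. The corrector at $\bar z$ uses $r=\bar\mu e-\bar x\bar s$, where $\bar\mu=(\max(\bar x\bar s)+\min(\bar x\bar s))/2$.

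The corrector steplength is described in [20] as the least root of Eq. (25) there. At $\bar z$ this root is

$$\alpha_*=\frac{2(1-\bar\tau)}{n\bar\tau}<1.$$

The formula displayed in the statement of that algorithm gives the smaller value $\bar\tau\alpha_*/n$. The next theorem covers both. Its proof measures progress by the largest product instead of the duality gap.

**Theorem 5.1.** *Let $\bar\tau\in(1/2,1)$, and use a fixed corrector steplength $\alpha\in(0,\alpha_*]$. The iterates stay in $\mathcal N_\infty^*(\bar\tau)$ unless an optimal solution is reached. For $0<\varepsilon<(x^0)^Ts^0$, we have $\mu_{\rm gap}\le\varepsilon$ after at most*

$$\Big\lceil\sqrt{\frac{2n}{\alpha\bar\tau}}\,\log\frac{(x^0)^Ts^0}{\varepsilon}\Big\rceil$$

*iterations. For $\alpha=\alpha_*$, the factor in front of the logarithm is $n/\sqrt{1-\bar\tau}$.*

**Proof.** At $\bar z$ the smallest and largest products are $(1-\bar\tau)\bar\mu$ and $(1+\bar\tau)\bar\mu$. The corrector direction therefore satisfies

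$$\|\Delta x\Delta s\|_\infty\le\frac{n\bar\tau^2\bar\mu}{4(1-\bar\tau)}=\frac{\bar\tau\bar\mu}{2\alpha_*}.$$

As in [20, Eq. (24)], the corrected point satisfies

$$\Big\|\frac{x^+s^+}{\bar\mu}-e\Big\|_\infty\le\bar\tau\Big(1-\alpha+\frac{\alpha^2}{2\alpha_*}\Big)\le\bar\tau-\frac{\alpha\bar\tau}2 .$$

The same estimate for shorter steps shows that this point is positive. It also gives $\max(x^+s^+)\le\max(\bar x\bar s)$.

Since $\tau=\bar\tau-\alpha_*\bar\tau/2$, every predictor starts at a point with $\|xs/\mu-e\|_\infty\le\bar\tau-\alpha\bar\tau/2$ for some $\mu>0$. Its direction satisfies $\|\Delta x\Delta s\|_\infty\le x^Ts/4\le n\mu/2$. For $\theta\le\sqrt{\alpha\bar\tau/(2n)}\le1/2$ we obtain

$$\Big\|\frac{(x+\theta\Delta x)(s+\theta\Delta s)}{(1-\theta)\mu}-e\Big\|_\infty\le\bar\tau-\frac{\alpha\bar\tau}2+n\theta^2\le\bar\tau.$$

Hence $\theta_*\ge\sqrt{\alpha\bar\tau/(2n)}$.

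The two factors $1+\theta_*\Delta x_i/x_i$ and $1+\theta_*\Delta s_i/s_i$ have sum $2-\theta_*$. Their product is at most $(1-\theta_*/2)^2\le\exp(-\theta_*)$. Each iteration thus multiplies $\max(xs)$ by at most $\exp(-\theta_*)$. The result follows from $\mu_{\rm gap}\le\max(xs)$ and $\max(x^0s^0)\le(x^0)^Ts^0$. □

## 6. Conclusions and future work

We have given a quadratically convergent predictor–corrector algorithm for the least-value ∞-norm neighborhood of any radius. Its iteration bound after centering decreases as the neighborhood grows, and the rate of decrease is optimal in the range given in Section 4. For a sufficiently large constant radius, it is within a logarithmic factor of every polygonal method in a 2-norm neighborhood, and on some problems it is faster by almost $\sqrt n$. The algorithm of [20] converges without the restriction $\bar\tau\le1/2$.

Two questions remain. The radii required in Section 3 are independent of $n$ but very close to one, and it would be useful to obtain the same conclusions for moderate radii. Also, Theorem 3.1 compares Algorithm 2.1 only with polygons that stay within a constant factor of the central path. We do not know whether an algorithm with equally cheap iterations can compete, on every instance, with all polygons in $\mathcal N_\infty^*(\bar\tau)$.
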